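\documentclass[journal, twocolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{paralist}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Sharp Damping Threshold for the Entrainment of Saturating Duhem-Type Hysteretic Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unforced Duhem-type hysteretic oscillator is known to come to rest even without viscous damping. This article asks how much viscous damping is needed for such an oscillator to forget its initial state under every nonconstant periodic load. The question is answered exactly for a 1-DOF oscillator with a linear spring, a linear damper, and a rate-independent Duhem element that operates within its yield limits and has monotone tangent stiffnesses that vanish at yield. The critical damping is the root of an elementary equation, and it depends on the hysteresis law only through the largest tangent stiffness. At and above the threshold, every nonconstant continuous periodic load has a globally attracting periodic response. For any smaller positive damping, some smooth periodic load has at least two periodic responses; if the linear part of the oscillator is also underdamped, some such load produces a horseshoe. These loads are pulse trains of unrestricted amplitude. The results cover the Dahl model and the Bouc-Wen model of class I with any exponent $n \geq 1$, and the threshold does not depend on $n$.
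\end{abstract}

\section{Introduction}\label{sec:introduction}

Duhem models describe hysteresis by a differential equation whose right-hand side changes with the direction of motion \cite{ikhouane_survey}. The Dahl model of friction \cite{dahl} and the Bouc-Wen model of plasticity \cite{bouc, wen} are two common examples. Ikhouane, Ma\~{n}osa, and Rodellar \cite{imr} proved that the free motions of a Bouc-Wen oscillator of class I converge to equilibria once the viscous damping reaches a certain level. Milehins and Marghitu \cite{mm} proved convergence for a large family of Duhem-type oscillators, with no lower bound on the viscous damping. The equilibria form a curve, so these results allow the oscillator to retain a memory of its initial state. The present article asks whether a periodic load erases that memory, and whether hysteresis is again sufficient without viscous damping.

The following forced oscillator will be studied:\footnote{The conventions are collected in Appendix \ref{sec:appendix}.}
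\begin{equation}\label{eq:main}
\begin{cases}
\dot{x} = v\\
\dot{z} = \Phi(z, v) \triangleq \varphi_1(z) g_1(v) + \varphi_2(z) g_2(v)\\
\dot{v} = -x - z - b v + p(t)
\end{cases}
\end{equation}
Here, $g_1(v) \triangleq \max(v, 0)$, $g_2(v) \triangleq \min(v, 0)$, and the load $p : \mathbb{R}_{\geq 0} \longrightarrow \mathbb{R}$ is continuous. Unless stated otherwise, $b > 0$. The state $X = (x, z, v)$ belongs to $\Omega \triangleq \mathbb{R} \times I \times \mathbb{R}$, where $I \triangleq [z_-, z_+]$ and $z_- < 0 < z_+$ are the yield limits. The tangent stiffnesses $\varphi_1, \varphi_2 : I \longrightarrow \mathbb{R}$ are Lipschitz continuous and satisfy the following standing assumptions:
\begin{compactitem}
\item $\varphi_1$ is nonincreasing on $I$ and strictly decreasing on $[0, z_+]$, and $\varphi_1(z_+) = 0$.
\item $\varphi_2$ is nondecreasing on $I$ and strictly increasing on $[z_-, 0]$, and $\varphi_2(z_-) = 0$.
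\end{compactitem}
Apart from the load, Eq. \eqref{eq:main} is the rate-independent oscillator of Ref. \cite{mm} with linear $h_1$, $h_2$, and $c$, in units in which the mass and the stiffness of the spring equal $1$. The functions $\varphi_i$ are rescaled versions of the functions $1 + f_i$ of that article. Monotonicity and saturation are additional assumptions.

Define the largest tangent stiffness
\begin{equation}
\rho \triangleq \max(\varphi_1(z_-), \varphi_2(z_+)) > 0
\end{equation}
The total tangent stiffness varies between $\kappa_0 \triangleq 1$ and $\kappa_1 \triangleq 1 + \rho$. A linear oscillator with the stiffness $\kappa_j$ retains, after half of a cycle, the fraction
\begin{equation}
q_j(b) \triangleq
\begin{cases}
\exp \left( -\pi b / \sqrt{4 \kappa_j - b^2} \right) & b^2 < 4 \kappa_j\\
0 & b^2 \geq 4 \kappa_j
\end{cases}
\end{equation}
of its amplitude. The critical damping $b_* = b_*(\rho)$ is the unique positive root of
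\begin{equation}\label{eq:threshold}
\Lambda(b) \triangleq q_1(b) \left[ q_0(b) + \rho \left( 1 + q_0(b) \right) \right] = 1
\end{equation}

The main result is that every nonconstant periodic load has a globally attracting periodic response (that is, it entrains the oscillator) if and only if $b \geq b_*$. If $0 < b < b_*$, then some smooth periodic load has at least two periodic responses. If $0 < b < \min(b_*, 2)$, then some smooth periodic load produces a horseshoe, with subharmonics of all orders. The threshold comes from the free motion. To first order, a fully yielded oscillator that is displaced in the direction of yielding and released comes to rest beyond its point of release precisely when $b < b_*$. The difficult step is to show that no load can produce an instability once this particular mechanism is absent.

The closest earlier results are of several kinds. Convergence to a periodic loop is known for the Bouc-Wen element under a prescribed periodic displacement \cite{ir}, in which case inertia plays no role. Dissipativity gives stability results for feedback systems with Duhem operators \cite{joa, oj}. Sufficient conditions for the stability of forced oscillations under small hysteretic perturbations can be found in Refs. \cite{bp, bcps}. For the stop and Prandtl-Ishlinskii operators, two responses can be compared by a monotonicity inequality \cite{krejci}. That argument is unavailable for the Bouc-Wen model, which can violate Drucker's postulate in small unloading and reloading cycles \cite{wnk}. Multiple responses and chaos in forced Bouc-Wen oscillators were observed numerically in Refs. \cite{lv, ad}, and chaos in an impulsively excited elastoplastic oscillator of a different type was analyzed in Ref. \cite{ph}. No necessary and sufficient condition on the damping appears to be known, even for the Dahl model.

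The article proceeds in the following order:
\begin{compactitem}
\item Section \ref{sec:basic} establishes the basic properties of the solutions and of $b_*$.
\item Section \ref{sec:stability} proves stability and entrainment for $b \geq b_*$.
\item Section \ref{sec:chaos} constructs the destabilizing loads for $b < b_*$.
\item Section \ref{sec:BW} specializes the results to the Bouc-Wen model.
\item Section \ref{sec:conclusions} discusses the questions that remain open.
\item Appendix \ref{sec:appendix} contains conventions and two auxiliary lemmas.
\end{compactitem}

\section{Existence, Boundedness, Critical Damping}\label{sec:basic}

\begin{proposition}\label{thm:existence}
Every initial state in $\Omega$ determines a unique solution $X : \mathbb{R}_{\geq 0} \longrightarrow \Omega$ of Eq. \eqref{eq:main}. If $p$ is bounded, then so are $X$ and $\dot{X}$. If $p$ is $T$-periodic, then there exists a $T$-periodic solution.
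\end{proposition}
\begin{proof}
The state function is locally Lipschitz continuous in $X$ and grows at most linearly on $\Omega$. Moreover, $\Phi(z_+, v) \leq 0 \leq \Phi(z_-, v)$ for all $v$. This gives the first statement. If $p$ is bounded, then $(x, v)$ solves an exponentially stable linear system with the bounded input $p - z$. Hence, every sufficiently large sublevel set $E$ of a quadratic Lyapunov function of that system gives a positively invariant compact convex set $\{ X \in \Omega : (x, v) \in E \}$. The second statement follows, and the third follows from Brouwer's theorem.
\end{proof}

\begin{lemma}\label{thm:root}
Equation \eqref{eq:threshold} has a unique root $b_* \geq 0$. It satisfies $0 < b_* < 2 \sqrt{1 + \rho}$, and $\Lambda(b) > 1$ if and only if $b < b_*$. Let $\rho_0 \approx 4.44$ be the root of $\sqrt{\rho} \ln \rho = \pi$. Then, $b_* \geq 2$ if and only if $\rho \geq \rho_0$, and in this case
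\begin{equation}\label{eq:closed}
b_* = \frac{2 \sqrt{1 + \rho} \, \ln \rho}{\sqrt{\pi^2 + \ln^2 \rho}}
\end{equation}
\end{lemma}
\begin{proof}
On $[0, 2 \sqrt{1 + \rho}]$, the function $\Lambda$ decreases continuously and strictly from $1 + 2 \rho$ to $0$. It vanishes afterwards. Note that $\Lambda(2) = \rho e^{-\pi / \sqrt{\rho}}$, and that Eq. \eqref{eq:threshold} reduces to $\rho q_1(b) = 1$ for $b \geq 2$.
\end{proof}

A pair $(k, r)$ of measurable functions of time will be called \emph{admissible} if $0 \leq k \leq \rho$, $0 \leq r$, and $r$ is locally bounded. For such a pair, consider the following linear system for $w = (\xi, \zeta, \eta)$:
\begin{equation}\label{eq:linear}
\begin{cases}
\dot{\xi} = \eta\\
\dot{\zeta} = k(t) \eta - r(t) \zeta\\
\dot{\eta} = -\xi - \zeta - b \eta
\end{cases}
\end{equation}

\begin{lemma}\label{thm:difference}
Suppose that $X$ and $\tilde{X}$ solve Eq. \eqref{eq:main} with the same load. Then, $w = X - \tilde{X}$ solves Eq. \eqref{eq:linear} for an admissible pair such that $0 < k < \rho$ whenever $z \Phi(z, v) > 0$.
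\end{lemma}
\begin{proof}
Only the second equation requires an argument. Let $\lambda$ be the measure of $\{ s \in [0, 1] : v - s \eta > 0 \}$, and define
\[
k \triangleq \lambda \varphi_1(z) + (1 - \lambda) \varphi_2(z) \in [0, \rho]
\]
Then, $\Phi(z, v) - \Phi(z, \tilde{v}) = k \eta$. The function $\Phi(\cdot, \tilde{v})$ is nonincreasing, with a Lipschitz constant of order $|\tilde{v}|$. Thus, $\Phi(z, \tilde{v}) - \Phi(\tilde{z}, \tilde{v}) = -r \zeta$ with a locally bounded $r \geq 0$.

If $z > 0$ and $\Phi(z, v) > 0$, then $v > 0$, $\lambda > 0$, and $0 < \varphi_1(z) < \varphi_1(0) \leq \rho$. Therefore, $0 < k < \rho$. The case in which $z < 0$ and $\Phi(z, v) < 0$ is symmetric.
\end{proof}

\section{Stability and Convergence}\label{sec:stability}

Throughout this section, $b \geq b_*$, $q_j \triangleq q_j(b_*)$, and $\mu \triangleq 1 - q_0 \in (0, 1]$.

The solutions of Eq. \eqref{eq:linear} will be estimated through the adjoint system
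\begin{equation}\label{eq:adjoint}
\begin{cases}
\dot{y} = u\\
\dot{u} = -y - b u - k(t) (y - a)\\
\dot{a} = r(t) (y - a)
\end{cases}
\end{equation}
It describes a mass that is tied by a spring of variable stiffness to an anchor $a$, which can move only toward the mass. Write $Y = (y, u, a)$ and $d \triangleq y - a$, so that $\dot{d} = u - r d$. Define the nondegenerate pairing
\begin{equation}
[Y, w] \triangleq y \xi + d \zeta - u \eta
\end{equation}
Suppose that $w$ solves Eq. \eqref{eq:linear} on $[0, T]$ and that $Y$ solves Eq. \eqref{eq:adjoint} with the reversed coefficients $k(T - \cdot)$ and $r(T - \cdot)$. Direct differentiation gives
\begin{equation}\label{eq:duality}
\frac{\mathrm{d}}{\mathrm{d}t} [Y(T - t), w(t)] = 0
\end{equation}

For $j \in \{ 0, 1 \}$, let $G_j$ be the solution of
\[
G_j'' + b_* G_j' + \kappa_j G_j = 0 \qquad G_j(0) = 0 \qquad G_j'(0) = 1
\]
Let $T_j \in (0, +\infty]$ be its first positive zero ($+\infty$ if there is none), and define $C_j \triangleq G_j' + b_* G_j$. Since $C_j' = -\kappa_j G_j$, the function $C_j$ decreases on $[0, T_j)$ from $1$ to the limit $-q_j$. Define
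\begin{equation}
N_j(y, u) \triangleq \sup_{\tau \in [0, T_j)} \left( -y C_j(\tau) - u G_j(\tau) \right)
\end{equation}
For $u \leq 0$, this measures how far below zero the free linear oscillator travels from the state $(y, u)$. The function $N_j$ is Lipschitz continuous, and
\begin{equation}\label{eq:N}
N_j(y, u) \geq N_j(y, 0) = \max(-y, q_j y) \geq 0
\end{equation}
Moreover, $N_j(y, u) > -y$ if $u < 0$.

\begin{lemma}\label{thm:overshoot}
Suppose that, on a compact interval, $u \leq 0$ and
\[
\dot{y} = u \qquad \dot{u} = -\kappa_j y - b_* u - f
\]
where $f$ is bounded and measurable. Define $\nu \triangleq N_j(y, u)$. Then, at almost every time, $\dot{\nu} = f g$ for some $g \geq 0$. If $j = 0$ and $y \geq 0$ at that time, then also
\begin{equation}\label{eq:sensitivity}
\rho \max(y, \nu) \, g \leq \mu |u|
\end{equation}
\end{lemma}
\begin{proof}
Almost everywhere on $\{ u = 0 \}$, $\dot{y} = \dot{u} = 0$, and hence $\dot{\nu} = 0$. Also, $\dot{\nu} = 0$ almost everywhere on $\{ \nu = 0 \}$. In these cases, take $g = 0$.

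Fix a time $t$ at which $u < 0$, $\nu > 0$, the equations hold, and $\nu$ is differentiable. The function $-y C_j - u G_j$ of $\tau$ has the derivative $-u > 0$ at $0$. If $T_j < +\infty$, then its derivative at $T_j$ is $q_j u < 0$. If $T_j = +\infty$, then it tends to $0 < \nu$. Thus, the supremum is attained at some $\tau \in (0, T_j)$, and
\begin{equation}\label{eq:critical}
\kappa_j y G_j(\tau) = u G_j'(\tau)
\end{equation}
With this $\tau$ fixed, $\nu + y C_j(\tau) + u G_j(\tau)$ is a nonnegative function of time that vanishes at $t$. Therefore, by Eq. \eqref{eq:critical},
\[
\dot{\nu} = -u C_j(\tau) + (\kappa_j y + b_* u + f) G_j(\tau) = f G_j(\tau)
\]
Take $g = G_j(\tau)$.

Suppose that $j = 0$ and $y \geq 0$. Then, $G_0'(\tau) \leq 0$ by Eq. \eqref{eq:critical}, and
\[
y g = -G_0'(\tau) |u| \qquad \nu g = \left( G_0' C_0 + G_0^2 \right)(\tau) \, |u|
\]
By Lemma \ref{thm:scalar}, both expressions are at most $\mu |u| / \rho$.
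\end{proof}

Define the hexagon
\begin{equation}
\mathcal{H} \triangleq \{ (y, a) : \max(|y|, |a|, |y - \mu a|) \leq 1 \}
\end{equation}
Its vertices are $(1, 1)$, $(1, 0)$, $(q_0, -1)$, and their negatives.

\begin{lemma}\label{thm:stroke}
Suppose that $Y$ solves Eq. \eqref{eq:adjoint} on $[0, t_1]$ for an admissible pair, with $u(0) = 0$ and $u \leq 0$. Suppose also that $(y(0), a(0))$ is $(1, 1)$, $(1, 0)$, or $(q_0, -1)$. Then, $(y(t), a(t)) \in \mathcal{H}$ for all $t \in [0, t_1]$.
\end{lemma}
\begin{proof}
Note that $y$ and $d(t) \exp(\int_0^t r)$ are nonincreasing, and $d(0) \geq 0$. Let $t_0$ be the last time in $[0, t_1]$ at which $d \geq 0$. On $[0, t_0]$, $a \leq y$ and $a$ is nondecreasing. On $(t_0, t_1]$, $a > y$ and $a$ is nonincreasing. If $t_0 < t_1$, then $a(t_0) = y(t_0)$.

Apply Lemma \ref{thm:overshoot} with $j = 0$, $\nu = N_0(y, u)$, and
\[
f = k d + (b - b_*) u \leq k d
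\]
In particular, $\nu$ is nonincreasing from any time at which $d \leq 0$.

\emph{Step 1: $\nu + \mu y \leq 1$ on the initial interval on which $t \leq t_0$ and $y \geq 0$.} Suppose that $y(0) = 1$. Then, $a \geq 0$ and $f \leq \rho y$ on this interval. By Eq. \eqref{eq:sensitivity}, $\dot{\nu} \leq \mu |u| = -\mu \dot{y}$. Thus, $\nu + \mu y \leq q_0 + \mu = 1$.

Suppose that $(y(0), a(0)) = (q_0, -1)$. Then, $f \leq \rho (1 + y)$, and Eq. \eqref{eq:sensitivity} gives $\nu \dot{\nu} \leq -\mu (1 + y) \dot{y}$. Since $\nu(0) = q_0^2$,
\[
\begin{aligned}
\nu^2 & \leq q_0^4 + \mu (2 q_0 + q_0^2) - 2 \mu y - \mu y^2\\
& = 1 - \mu^2 - \mu q_0^3 - 2 \mu y - \mu y^2 \leq (1 - \mu y)^2
\end{aligned}
\]

\emph{Step 2: $y \geq -1$ on $[0, t_1]$.} Suppose that $y(0) = 1$. Then, $y \geq a \geq 0$ on $[0, t_0]$. Afterwards, $-y \leq \nu \leq \nu(t_0) \leq 1$ by Step 1.

Suppose that $(y(0), a(0)) = (q_0, -1)$ and that $y$ reaches $-1$ for the first time at $t'$. On $[0, t']$, $a \geq -1$, and therefore $f \leq \rho (1 + y)$. With $\theta \triangleq \rho / (1 + \rho)$,
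\[
\dot{u} = -\kappa_1 (y + \theta) - b_* u - \left( f - \rho (1 + y) \right)
\]
By Lemma \ref{thm:overshoot} with $j = 1$, $N_1(y + \theta, u)$ is nonincreasing on $[0, t']$. Hence,
\[
N_1(\theta - 1, u(t')) \leq q_1 (q_0 + \theta) = 1 - \theta
\]
where the equality is Eq. \eqref{eq:threshold}. Since $u(t') < 0$ would make the left-hand side larger than $1 - \theta$, it follows that $u(t') = 0$. Thus, $\nu(t') = 1$ and $d(t') \leq 0$. Therefore, $-y \leq \nu \leq 1$ on $[t', t_1]$.

\emph{Step 3: the remaining inequalities.} By Step 2, $|y| \leq 1$. Since $a$ moves toward $y$, also $|a| \leq 1$. On $[0, t_0]$, the function $y - \mu a$ is nonincreasing, so it is at most $1$, and $y - \mu a \geq q_0 y \geq -1$. On $(t_0, t_1]$, $y - \mu a \leq q_0 y \leq 1$ and
\[
\mu a - y \leq \mu y(t_0) - y
\]
If $y(t_0) < 0$, then the right-hand side is at most $-y \leq 1$. Otherwise, it is at most $\mu y(t_0) + \nu(t_0) \leq 1$ by Step 1.
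\end{proof}

\begin{proposition}\label{thm:uniform}
There exists $K$, which depends only on $\rho$ and $b$, such that $\lVert w(t) \rVert \leq K \lVert w(0) \rVert$ for all $t \geq 0$, all admissible pairs, and all solutions of Eq. \eqref{eq:linear}.
\end{proposition}
\begin{proof}
By Eq. \eqref{eq:duality}, it suffices to prove such a bound for Eq. \eqref{eq:adjoint}. Fix an admissible pair and $T > 0$. For $s \in [0, T]$, let $U(s)$ be the maximum of $|y(T)|$ over the solutions with $u(s) = 0$ and $(y(s), a(s)) \in \mathcal{H}$. Then, $U$ is continuous and $U(T) = 1$.

Suppose that $\max U > 1$, and let $s < T$ be the largest maximizer of $U$. By linearity, $U(s)$ is attained by a solution that starts at one of the three vertices listed in Lemma \ref{thm:stroke}. Let $\tilde{G}$ be defined like $G_0$, with $b$ in place of $b_*$. Then,
\[
u(t) = -y(s) \tilde{G}(t - s) - \int_s^t \tilde{G}'(t - \tau) k(\tau) d(\tau) \, \mathrm{d}\tau
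\]
For the vertices $(1, 0)$ and $(q_0, -1)$, $d(s) > 0$, so both terms are nonpositive for small $t - s$. For the vertex $(1, 1)$, $u(t) = -(t - s) + o(t - s)$. Thus, there is a largest $s' \in (s, T]$ such that $u \leq 0$ on $[s, s']$. By Lemma \ref{thm:stroke}, $(y(s'), a(s')) \in \mathcal{H}$. Since $|y(T)| > 1$, it follows that $s' < T$, and hence $u(s') = 0$. Therefore, $U(s') \geq U(s)$, contrary to the choice of $s$.

Thus, every solution that starts with $u = 0$ and $(y, a) \in \mathcal{H}$ satisfies $|y| \leq 1$ at all later times. By Eq. \eqref{eq:adjoint}, it also satisfies $|a| \leq 1$ and $|u| \leq (1 + 2 \rho) / b$. These initial states span the plane $u = 0$. Fix one state with $u \neq 0$ that is reached from $(1, 0, 1)$ with $k = r = 0$. Since admissible pairs can be concatenated, the solutions that start at this state obey the same bounds. The result follows by linearity.
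\end{proof}

The passage from stability to convergence uses two standard tools of the theory of switched systems: a nonincreasing norm and a first variation of the switching law (e.g., see Ref. \cite{margaliot}). Define $\lVert w_0 \rVert_*$ as the supremum of $\lVert w(t) \rVert$ over all $t \geq 0$ and all admissible pairs, where $w$ solves Eq. \eqref{eq:linear} with $w(0) = w_0$. By Proposition \ref{thm:uniform}, this is a norm. It is nonincreasing along every solution of Eq. \eqref{eq:linear}.

\begin{lemma}\label{thm:strict}
Suppose that $w$ solves Eq. \eqref{eq:linear} on $[0, T]$ for an admissible pair with $0 < k < \rho$, and that $\lVert w \rVert_*$ is a positive constant. Then, $\eta = 0$ on $[0, T]$.
\end{lemma}
\begin{proof}
Obtain $Y_0 \neq 0$ such that $[Y_0, \cdot] \leq \lVert \cdot \rVert_*$, with equality at $w(T)$. Let $Y$ solve Eq. \eqref{eq:adjoint} with the reversed coefficients and $Y(0) = Y_0$. Define $\hat{k}(t) \triangleq \rho$ if $d(T - t) \eta(t) > 0$, and $\hat{k}(t) \triangleq 0$ otherwise. For $\varepsilon \in (0, 1)$, let $w_\varepsilon$ be the solution that starts at $w(0)$ and corresponds to the admissible pair $(k + \varepsilon (\hat{k} - k), r)$. Then,
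\[
[Y_0, w_\varepsilon(T)] \leq \lVert w(0) \rVert_* = [Y_0, w(T)]
\]
By the calculation that gives Eq. \eqref{eq:duality}, this means that
\[
\int_0^T (\hat{k}(t) - k(t)) \, d(T - t) \, \eta_\varepsilon(t) \, \mathrm{d}t \leq 0
\]
Let $\varepsilon \rightarrow 0$. The limiting integrand is nonnegative, and it is positive wherever $d(T - t) \eta(t) \neq 0$. Hence, $d(T - t) \eta(t) = 0$ for all $t$.

If $\eta$ is not identically zero, then $d$ vanishes on an open interval. On that interval, $u = \dot{d} + r d = 0$, and Eq. \eqref{eq:adjoint} gives $y = 0$. Thus, $Y = 0$, which contradicts $Y_0 \neq 0$.
\end{proof}

\begin{theorem}\label{thm:above}
Suppose that $b \geq b_*$. Let $X$ and $\tilde{X}$ be solutions of Eq. \eqref{eq:main} in $\Omega$ with the same load $p$.
\begin{compactenum}[(i)]
\item $\lVert X(t) - \tilde{X}(t) \rVert \leq K \lVert X(0) - \tilde{X}(0) \rVert$ for all $t \geq 0$, where $K$ depends only on $\rho$ and $b$.
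\item If $p$ is bounded and $\limsup_{t \rightarrow +\infty} z(t) \dot{z}(t) > 0$, then $X(t) - \tilde{X}(t) \rightarrow 0$ as $t \rightarrow +\infty$.
\item If $p$ is nonconstant and $T$-periodic, then there is exactly one $T$-periodic solution in $\Omega$. It is Lyapunov stable and attracts every solution in $\Omega$.
\end{compactenum}
\end{theorem}
\begin{proof}
Statement (i) follows from Lemma \ref{thm:difference} and Proposition \ref{thm:uniform}.

To prove (ii), suppose that the nonincreasing function $\lVert X - \tilde{X} \rVert_*$ has a positive limit. Obtain $t_i \rightarrow +\infty$ such that $z(t_i) \dot{z}(t_i)$ is bounded below by a positive number. By Proposition \ref{thm:existence} and the Arzel\`{a}-Ascoli theorem, it can be assumed that $X(t_i + \cdot)$ and $\tilde{X}(t_i + \cdot)$ converge uniformly on $[0, 1]$. Denote the limits by $X$ and $\tilde{X}$ again. Both satisfy the first two equations in Eq. \eqref{eq:main}. Since the load cancels, their difference $w$ satisfies the third equation in Eq. \eqref{eq:linear}. The proof of Lemma \ref{thm:difference} uses nothing else, so its conclusion holds for the limits.

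Now, $\lVert w \rVert_*$ is a positive constant, and $z \Phi(z, v) > 0$ on some interval $[0, T']$. By Lemma \ref{thm:strict}, $\eta = 0$ on this interval. Thus, $\xi$ is constant and $\zeta = -\xi$. Consequently, $\Phi(z, v) = \Phi(\tilde{z}, v)$. If $z > 0$, then $v > 0$, so $\varphi_1(z) = \varphi_1(\tilde{z})$, and the assumptions on $\varphi_1$ give $z = \tilde{z}$. If $z < 0$, then the same follows from the assumptions on $\varphi_2$. Therefore, $w = 0$, which is a contradiction.

To prove (iii), let $X$ be a $T$-periodic solution, which exists by Proposition \ref{thm:existence}. Suppose that $z$ is constant. Since $\varphi_1$ and $\varphi_2$ have no common zero, $v$ does not change sign. By periodicity, $v = 0$, and then $p = x + z$ is constant. Thus, $z$ is not constant, and neither is the periodic function $z^2$. Hence, $\limsup z \dot{z} > 0$, and the result follows from (i) and (ii).
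\end{proof}

\section{Nonuniqueness and Chaos}\label{sec:chaos}

Up to and including Theorem \ref{thm:below}, $0 < b < b_*$ and $q_j \triangleq q_j(b)$. Note that $q_1 > 0$, and that $q_0 > 0$ if and only if $b < 2$. Changing the signs of $x$, $z$, $v$, and $p$ if necessary, assume that $\varphi_2(z_+) = \rho$.

The point $X_e \triangleq (-z_+, z_+, 0)$ is an end of the segment of equilibria of the unforced oscillator in $\Omega$. Set $p = 0$ and substitute $X = X_e + \delta (\xi, \zeta, \eta)$ into Eq. \eqref{eq:main}. Up to an error of order $\delta |\zeta \eta|$ in the second equation, the result is
\begin{equation}\label{eq:tangent}
\begin{cases}
\dot{\xi} = \eta\\
\dot{\zeta} = \rho g_2(\eta)\\
\dot{\eta} = -\xi - \zeta - b \eta
\end{cases}
\end{equation}
Define $F_t(\xi_0, \eta_0) \triangleq (\xi(t), \eta(t))$, where the solution of Eq. \eqref{eq:tangent} starts at $(\xi_0, 0, \eta_0)$. Define $F_t^\delta$ in the same way for the exact rescaled system. By Gr\"{o}nwall's inequality, for each $t$, $F_t^\delta \rightarrow F_t$ locally uniformly as $\delta \rightarrow 0$.

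\begin{lemma}\label{thm:ratchet}
As $t \rightarrow +\infty$, $F_t$ converges locally uniformly to a continuous map $F_\infty = (\Gamma, 0)$. Moreover,
\begin{equation}
\Gamma(\xi, 0) = c \max(\xi, -q_0 \xi)
\end{equation}
where
\begin{equation}
c \triangleq 1 + \frac{\Lambda(b) - 1}{(1 + \rho)(1 - q_0 q_1)} > 1
\end{equation}
\end{lemma}
\begin{proof}
The restoring force $y \triangleq \xi + \zeta$ satisfies
\[
\dot{y} = g_1(\eta) + \kappa_1 g_2(\eta) \qquad \dot{\eta} = -y - b \eta
\]
Define $\mathcal{V} \triangleq y^2 + g_1(\eta)^2 + \kappa_1 g_2(\eta)^2 + \varepsilon y \eta$. Then,
\[
\dot{\mathcal{V}} \leq -2 b \eta^2 + \varepsilon (\kappa_1 \eta^2 - y^2 - b y \eta)
\]
For small $\varepsilon > 0$, $\mathcal{V}$ is comparable to $y^2 + \eta^2$ and the right-hand side is negative definite. Thus, $(y, \eta)$ decays at a uniform exponential rate. Since $\dot{\xi} = \eta$, the first statement follows.

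Suppose that $\eta = 0$ and $y = y_0 > 0$. During the following stroke, $\eta < 0$ and $\ddot{y} + b \dot{y} + \kappa_1 y = 0$. The stroke ends with $y = -q_1 y_0$, and it decreases $\xi$ by $(1 + q_1) y_0 / \kappa_1$. During the next stroke, $\eta > 0$ and $\ddot{y} + b \dot{y} + y = 0$. This stroke ends with $y = q_0 q_1 y_0$ (at infinite time if $q_0 = 0$), and it increases $\xi$ by $q_1 (1 + q_0) y_0$. The net change of $\xi$ is $(\Lambda(b) - 1) y_0 / \kappa_1$. Summing the geometric series gives $\Gamma(\xi, 0) = c \xi$ for $\xi \geq 0$.

If $\xi < 0$, then the first stroke keeps $\zeta = 0$ and leads from $(\xi, 0, 0)$ to $(-q_0 \xi, 0, 0)$. Hence, $\Gamma(\xi, 0) = -c q_0 \xi$. Lastly, $c > 1$ by Lemma \ref{thm:root}.
\end{proof}

Thus, the free motion expands small displacements from $X_e$ in the direction of yielding and, if $q_0 > 0$, folds the opposite displacements onto them. The load is needed only to bring the element back to yield and to recenter the motion.

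\begin{definition}
A continuous map $\Psi : \Omega \longrightarrow \Omega$ is \emph{realizable} if, on every compact subset of $\Omega$, it can be approximated uniformly by the maps $X(0) \mapsto X(T)$ of Eq. \eqref{eq:main}, where $T > 0$ may vary and $p$ is smooth with compact support in $(0, T)$.
\end{definition}

Locally uniform limits of realizable maps are realizable. By concatenation of loads, so are their compositions. The time-$t$ map $S_t$ of the unforced oscillator is realizable.

\begin{lemma}\label{thm:pulse}
For every $s \in \mathbb{R}$, the map $R_s(x, z, v) \triangleq (x + s, z_+, v)$ is realizable.
\end{lemma}
\begin{proof}
Fix a smooth $\chi \geq 0$ with compact support in $(0, 1)$ and unit integral, and define $\chi_\varepsilon(t) \triangleq \varepsilon^{-1} \chi(t / \varepsilon)$. Fix $l \in \mathbb{R}$ and apply the load $p = l (\dot{\chi}_\varepsilon + b \chi_\varepsilon)$ on $[0, \varepsilon]$. With $\bar{v} \triangleq v - l \chi_\varepsilon$,
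\[
\dot{x} = \bar{v} + l \chi_\varepsilon \qquad \dot{\bar{v}} = -x - z - b \bar{v}
\]
Thus, $x$ and $\bar{v}$ are bounded on $[0, \varepsilon]$, uniformly for $\varepsilon \leq 1$ and initial states in a compact set. Hence, $x(\varepsilon) = x(0) + l + O(\varepsilon)$, $v(\varepsilon) = v(0) + O(\varepsilon)$, and
\[
\dot{z} = \chi_\varepsilon \Phi(z, l) + O(1)
\]
By Gr\"{o}nwall's inequality, $z(\varepsilon) = Z_l(z(0)) + O(\varepsilon)$, where $Z_l$ is the time-one map of $\dot{z} = \Phi(z, l)$. Therefore, the map $(x, z, v) \mapsto (x + l, Z_l(z), v)$ is realizable. By composition, so is
\[
(x, z, v) \mapsto (x + s, Z_{l + s}(Z_{-l}(z)), v)
\]
Since $\varphi_1 > 0$ on $[z_-, z_+)$, $Z_{l + s} \rightarrow z_+$ uniformly on $I$ as $l \rightarrow +\infty$.
\end{proof}

For $\delta > 0$, introduce the coordinates $\xi = (x + z_+) / \delta$, $z$, and $\eta = v / \delta$ on $\Omega$. For an interval $J$ and $h > 0$, define
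\[
\mathcal{B}(J) \triangleq \{ X \in \Omega : \xi \in J \wedge |\eta| \leq h \}
\]

\begin{lemma}\label{thm:period_map}
Suppose that $j \in \mathbb{Z}_{\geq 1}$, and define
\[
\psi(\xi) \triangleq c^j \max(\xi, -q_0 \xi) - 1
\]
Then, there exist $\delta, h > 0$ and a smooth nonconstant periodic load whose period map $\Pi$ satisfies
\[
|\xi(\Pi(X)) - \psi(\xi(X))| < 1/4 \qquad |\eta(\Pi(X))| < h
\]
for all $X \in \mathcal{B}([-2, 2])$.
\end{lemma}
\begin{proof}
By Lemma \ref{thm:ratchet}, the second component of the map $(F_\infty)^j - (1, 0)$ is zero, and its first component equals $\psi(\xi)$ at $(\xi, 0)$. Obtain $h > 0$ such that the first component differs from $\psi(\xi)$ by less than $1/8$ for $|\xi| \leq 2$ and $|\eta| \leq h$.

By Lemma \ref{thm:pulse}, the map $R_{-\delta} \circ (R_0 \circ S_t)^j \circ R_0$ is realizable. For every initial value of $z$, it acts on $(\xi, \eta)$ as $(F_t^\delta)^j - (1, 0)$. It satisfies the required inequalities if first $t$ is chosen large and then $\delta$ is chosen small. The inequalities are strict and the box is compact. Thus, they also hold for the map $X(0) \mapsto X(T)$ of some smooth load with compact support in $(0, T)$, which can be taken to be nonzero. Extend this load periodically.
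\end{proof}

\begin{theorem}\label{thm:below}
Suppose that $0 < b < b_*$.
\begin{compactenum}[(i)]
\item For some $T > 0$ and some smooth nonconstant $T$-periodic load, Eq. \eqref{eq:main} has at least two $T$-periodic solutions in $\Omega$.
\item If also $b < 2$, then the load can be chosen so that the period map $\Pi$ has periodic points of every least period, and a compact positively invariant set on which it is semiconjugate to the full one-sided shift on two symbols. Its topological entropy on this set is at least $\ln 2$.
\item No constant $K$ satisfies the inequality in Theorem \ref{thm:above}(i) for all loads and all pairs of solutions.
\end{compactenum}
\end{theorem}
\begin{proof}
Choose $j$ such that $M \triangleq c^j \geq 4$ and, if $q_0 > 0$, also $q_0 M \geq 4$. Apply Lemma \ref{thm:period_map}, and define
\[
J_+ \triangleq \left[ \frac{1}{4 M}, \frac{7}{4 M} \right] \subseteq \left( 0, \frac{1}{2} \right)
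\]
The values of $\psi$ at the ends of $J_+$ are $-3/4$ and $3/4$. Thus, $\Pi$ maps one end face of $\mathcal{B}(J_+)$ into $\{ \xi < -1/2 \}$ and the other into $\{ \xi > 1/2 \}$, while $(z, \eta)$ remains in $I \times [-h, h]$. By Lemma \ref{thm:covering}, $\Pi$ has a fixed point in $\mathcal{B}(J_+)$. Moreover, $\Pi$ multiplies the distance between two corresponding points of the end faces by at least $2 M / 3$. Since $j$ can be arbitrarily large, this proves (iii).

Suppose that $b \geq 2$. Then, $\psi = -1$ on $[-2, -1/2]$, so $\Pi$ maps $\mathcal{B}([-2, -1/2])$ into itself. Brouwer's theorem gives a second fixed point.

Suppose that $b < 2$, and define $J_- \triangleq -q_0^{-1} J_+ \subseteq (-1/2, 0)$. The values of $\psi$ at the ends of $J_-$ are also $\pm 3/4$. By Lemma \ref{thm:covering}, every $n$-periodic sequence of signs is the itinerary of an $n$-periodic point of $\Pi$ with respect to the disjoint boxes $\mathcal{B}(J_-)$ and $\mathcal{B}(J_+)$. This completes the proof of (i) and gives points of every least period. The points whose forward orbits remain in these two boxes form a compact positively invariant set. On this set, the itinerary map is continuous and intertwines $\Pi$ with the shift. Its image is closed and contains all periodic sequences, so it is surjective. This proves (ii).
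\end{proof}

\begin{corollary}\label{thm:main}
Suppose that $b \geq 0$. Equation \eqref{eq:main} has, for every nonconstant continuous periodic load, a periodic solution that attracts every solution in $\Omega$ if and only if $b \geq b_*(\rho)$.
\end{corollary}
\begin{proof}
For $b > 0$, apply Theorems \ref{thm:above} and \ref{thm:below}. Suppose that $b = 0$, and take $p(t) = P \cos t$ with $P > 2 \max(z_+, -z_-)$. The derivative of $x \sin t + v \cos t$ is $P \cos^2 t - z \cos t$. Thus, every solution is unbounded.
\end{proof}

\section{The Bouc-Wen Oscillator}\label{sec:BW}

With an external load, the Bouc-Wen oscillator of Refs. \cite{imr, mm} takes the form
\begin{equation}\label{eq:BW}
\begin{cases}
\dot{x} = v\\
D \dot{z} = A v - \beta |z|^{n - 1} z |v| - \gamma |z|^n v\\
m_0 \dot{v} = -\alpha k_0 x - (1 - \alpha) D k_0 z - b_0 v + p(t)
\end{cases}
\end{equation}
Here, $m_0, k_0, D > 0$, $b_0 \geq 0$, $\alpha \in (0, 1)$, and $n \geq 1$. Suppose that the model is of class I, that is, $A > 0$ and $-\beta < \gamma \leq \beta$. Consider the states within the yield limits, $|z| \leq (A / (\beta + \gamma))^{1/n}$.

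Multiply time by $\sqrt{\alpha k_0 / m_0}$ and use $Z \triangleq (1 - \alpha) D z / \alpha$ as the hysteretic variable. Then, Eq. \eqref{eq:BW} becomes Eq. \eqref{eq:main} with a rescaled load, $b = b_0 / \sqrt{\alpha k_0 m_0}$, and
\begin{equation}
\varphi_1(Z) = \frac{1 - \alpha}{\alpha} \left( A - \beta |z|^{n - 1} z - \gamma |z|^n \right)
\end{equation}
\begin{equation}
\varphi_2(Z) = \frac{1 - \alpha}{\alpha} \left( A + \beta |z|^{n - 1} z - \gamma |z|^n \right)
\end{equation}
Since $\beta + \gamma > 0$ and $\beta - \gamma \geq 0$, the standing assumptions hold. By Corollary \ref{thm:main}, every nonconstant continuous periodic load entrains the oscillator if and only if
\begin{equation}\label{eq:BW_threshold}
b_0 \geq \sqrt{\alpha k_0 m_0} \; b_* \left( \frac{2 \beta A (1 - \alpha)}{\alpha (\beta + \gamma)} \right)
\end{equation}
This includes the boundary case $\gamma = \beta$ and the Dahl model ($\gamma = 0$, $n = 1$). The threshold depends on neither $D$ nor $n$.

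For example, suppose that $A = 1$ and $\beta = \gamma = 1/2$, so that $\rho = (1 - \alpha) / \alpha$. If $\rho \geq \rho_0$, then, by Eq. \eqref{eq:closed}, the condition on the damping ratio is
\begin{equation}
\frac{b_0}{2 \sqrt{k_0 m_0}} \geq \frac{\ln \rho}{\sqrt{\pi^2 + \ln^2 \rho}}
\end{equation}
The right-hand side is approximately $0.57$ for $\alpha = 0.1$ and $0.68$ for $\alpha = 0.05$. For $\alpha = 0.1$, Theorem \ref{thm:below} provides a periodic load with a horseshoe at every positive damping ratio below $\sqrt{\alpha} \approx 0.316$.

\begin{remark}
As $n \rightarrow +\infty$, the element in this example formally approaches the elastic-perfectly plastic (stop) element. For that element, the difference of two responses satisfies the monotonicity inequality $\zeta \dot{\zeta} \leq \rho \zeta \eta$ \cite{krejci}. Hence, $\xi^2 + \eta^2 + \zeta^2 / \rho$ is nonincreasing, and the bound in Theorem \ref{thm:above}(i) holds for every $b \geq 0$. By Theorem \ref{thm:below}(iii), the same bound fails for every finite $n$ throughout the fixed range $0 < b < b_*$.
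\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}

Hysteresis alone brings the free oscillator of Ref. \cite{mm} to rest. For the saturating oscillators considered here, entrainment by all nonconstant periodic loads requires, in addition, the viscous damping given by Eq. \eqref{eq:threshold}, and this amount is sufficient. If $\rho \leq \rho_0$, then there is no intermediate regime: for each $b > 0$, either all such loads entrain the oscillator or one of them produces a horseshoe.

For $2 \leq b < b_*$, nonuniqueness was established, but the possibility of chaos remains open. The loads of Section \ref{sec:chaos} consist of strong short pulses separated by long intervals of free motion. The threshold for harmonic loads, or for loads with a prescribed bound, is at most $b_*$, and its value is not determined here. It would also be of interest to find the threshold for nonlinear springs and rate-dependent elements.

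\appendices

\section{Conventions and Auxiliary Results}\label{sec:appendix}

The Euclidean norm is denoted by $\lVert \cdot \rVert$. Solutions of equations with measurable coefficients are locally absolutely continuous and satisfy the equations almost everywhere. A solution $X$ attracts a solution $\tilde{X}$ if $X(t) - \tilde{X}(t) \rightarrow 0$ as $t \rightarrow +\infty$. The period map of a $T$-periodic load is $X(0) \mapsto X(T)$. Powers of maps denote iterates, and smooth means infinitely differentiable.

\begin{lemma}\label{thm:scalar}
In the notation of Section \ref{sec:stability}, suppose that $\tau \in (0, T_0)$ and $G_0'(\tau) \leq 0$. Then,
\[
-G_0'(\tau) \leq \mu / \rho \qquad \left( G_0' C_0 + G_0^2 \right)(\tau) \leq \mu / \rho
\]
\end{lemma}
\begin{proof}
Write $G = G_0$, $C = C_0$, and $\sigma = b_* / 2$. Let $\tau_0$ be the first positive zero of $G'$, at which $G$ attains its maximum. Then, $\tau \geq \tau_0$. Differentiation shows that $(G' C + G^2)(s) = e^{-b_* s}$. In particular,
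\[
m \triangleq G(\tau_0)^2 = e^{-b_* \tau_0} \geq (G' C + G^2)(\tau)
\]
Since $G(\tau_0 + s) = G(\tau_0) C(s)$, also
\[
-G'(\tau) = G(\tau_0) G(\tau - \tau_0) \leq m
\]
It remains to show that $\rho m \leq \mu$.

The time $\tau_0$ equals $\arccos \sigma / \sqrt{1 - \sigma^2}$ for $\sigma < 1$, equals $1$ for $\sigma = 1$, and equals $\operatorname{arcosh} \sigma / \sqrt{\sigma^2 - 1}$ for $\sigma > 1$. In all cases,
\[
\tau_0 = \int_0^{\pi / 2} \frac{\mathrm{d}s}{1 + \sigma \cos s}
\]
By Jensen's inequality, $\pi / (2 \tau_0) \leq 1 + 2 \sigma / \pi$. It will now be shown that
\begin{equation}\label{eq:jensen}
\sigma^2 + \frac{\pi^2}{4 \tau_0^2} \leq \frac{1}{m}
\end{equation}
If $\sigma \leq 1$, then $\tau_0 \geq 1$, and the left-hand side is at most
\[
1 + 2 \sigma + 2 \sigma^2 \leq e^{2 \sigma} \leq e^{2 \sigma \tau_0} = 1 / m
\]
If $\sigma \geq 1$, then the left-hand side is at most
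\[
\left( 1 + (1 + 2 / \pi)^2 \right) \sigma^2 \leq b_*^2 \leq 1 / m
\]
where the last inequality follows from $b_* G(\tau_0) = C(\tau_0) \leq 1$.

Note that $q_0 \leq m$. Indeed, if $q_0 > 0$, then $\sigma < 1$, $q_0 = e^{-b_* T_0 / 2}$, and $\tau_0 \leq T_0 / 2$.

Suppose that $q_1 < m$. Since $q_1 = e^{-b_* T_1 / 2}$, it follows that $T_1 > 2 \tau_0$. By Eq. \eqref{eq:jensen},
\[
1 + \rho = \sigma^2 + \pi^2 / T_1^2 < 1 / m
\]
However, Eq. \eqref{eq:threshold} gives
\[
1 + \rho = \frac{1 + 1 / q_1}{1 + q_0} > \frac{1 + 1 / m}{1 + m} = \frac{1}{m}
\]
Thus, $q_0 \leq m \leq q_1$. Using Eq. \eqref{eq:threshold} once more,
\[
\rho m \leq \rho q_1 = \frac{1 - q_0 q_1}{1 + q_0} \leq 1 - q_0 = \mu \qedhere
\]
\end{proof}

The last lemma is a standard fact about covering relations (cf. Ref. \cite{zg}). A proof is included because the image is allowed to touch the boundary of $Q$.

\begin{lemma}\label{thm:covering}
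Suppose that $Q \subseteq \mathbb{R}^2$ is nonempty, compact, and convex, and that $J_0, \ldots, J_{n - 1}$ are nondegenerate compact intervals, with the indices taken modulo $n$. Let $\Pi = (\Pi_1, \Pi_2) : (\bigcup_i J_i) \times Q \longrightarrow \mathbb{R} \times Q$ be continuous. Suppose that, for each $i$, $\Pi_1$ maps one end face of $J_i \times Q$ strictly to the left of $J_{i + 1}$ and the other strictly to the right. Then, there exist $X_i \in J_i \times Q$ such that $\Pi(X_i) = X_{i + 1}$ for all $i$.
\end{lemma}
\begin{proof}
Define $s_i \triangleq 1$ if the right face of $J_i \times Q$ is mapped to the right, and $s_i \triangleq -1$ otherwise. Let $P_i$ be the nearest-point projection onto $J_i$, and write $X_i = (\xi_i, \omega_i)$. By Brouwer's theorem, the self-map of $\prod_i (J_i \times Q)$ with the components
\[
\left( P_i \left( \xi_i - s_i (\Pi_1(X_i) - \xi_{i + 1}) \right), \; \Pi_2(X_{i - 1}) \right)
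\]
has a fixed point. If $\xi_i$ is an end of $J_i$, then this map moves it toward the other end. Thus, at the fixed point, each $\xi_i$ is interior to $J_i$, and hence $\Pi_1(X_i) = \xi_{i + 1}$. Also, $\Pi_2(X_i) = \omega_{i + 1}$.
\end{proof}

\end{document}
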